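# A Tight Gaussian Composition Theorem for Gradually Released Pure Privacy Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

A gradual release mechanism lets an analyst raise a pure Differential Privacy (DP) budget repeatedly while paying only for its latest value. We determine how such mechanisms compose when they use independent randomness and the analyst decides from the outputs which budgets to raise.

Suppose the squares of the latest budgets always sum to at most $B$. We prove that the interaction is $(\epsilon,\,e\cdot\delta_\mu(\epsilon))$-DP for every $\epsilon\ge0$. Here $\delta_\mu$ is the privacy profile of the Gaussian mechanism with $\mu^2=\kappa B$, and $\kappa=1.7089\ldots$ is the root of an explicit equation. The bound does not depend on the number of mechanisms or relaxations. Conversely, for bounded $B$, Pan's relaxation of binary randomized response attains $\delta_\mu(\epsilon)$ up to a constant factor at every $\epsilon\ge0$. Thus the usual advanced composition bound, which corresponds to $\kappa=1$, fails under gradual release, and $\kappa$ is the exact correction.

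## 1. Introduction

The right privacy budget for a query is often unknown when the query is first asked. Gradual release addresses this difficulty. The analyst begins with a small budget and raises it as needed, and the outputs are correlated so that their whole sequence is as private as the latest one. Koufogiannis, Han and Pappas [2] achieved this for the Laplace mechanism, and Pan [1] achieved it for randomized response under Local Differential Privacy (LDP).

In applications, the same data is queried many times. A telemetry client reports many attributes, and a seller in a data market offers many statistics. For queries with fixed budgets $\epsilon_j$, advanced composition [9], [10] bounds the overall guarantee by roughly $\sqrt{2\ln(1/\delta)\sum_j\epsilon_j^2}$. This theorem does not apply to gradual release, because the final budget of a query depends on that query's own outputs. Applying it to each relaxation separately is of little use, since a single relaxation can have a DP parameter larger than the budget of the whole sequence [1, Section 4.1].

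What, then, is the privacy guarantee when many budgets are released gradually and the analyst chooses which ones to raise? We answer this question for the sum-of-squares accounting used in advanced composition, up to a constant factor in $\delta$ when the total budget is bounded.

### 1.1 Our Result

Let $\kappa$ be the unique positive solution of

$$\int_0^\infty\left(e^{v-\kappa v^2/2}-1\right)v^{-3/2}\,dv=0. \tag{1}$$

Numerically, $\kappa=1.7089\ldots$ and $\sqrt\kappa=1.3072\ldots$ (Appendix A). Write $\delta(\epsilon)$ for the privacy profile of an interaction (Section 2.1). With $\Phi$ the standard normal distribution function, the profile of the Gaussian mechanism with parameter $\mu$ is

$$\delta_\mu(\epsilon)=\Phi\!\left(-\frac\epsilon\mu+\frac\mu2\right)-e^\epsilon\,\Phi\!\left(-\frac\epsilon\mu-\frac\mu2\right).$$

The analyst may open any number of sessions of pure-DP gradual release mechanisms (Definition 2.1), interleave them, and raise their budgets adaptively. Different sessions use independent randomness. Let $\epsilon_j$ be the latest budget of session $j$.

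**Theorem 1.1.** *Suppose the analyst always keeps $\sum_j\epsilon_j^2\le B$, where $B>0$, and let $\mu=\sqrt{\kappa B}$. Then:*

1. *$\int_a^\infty\delta(\epsilon)\,d\epsilon\le\int_a^\infty\delta_\mu(\epsilon)\,d\epsilon$ for every real $a$;*
2. *$\delta(\epsilon)\le e\cdot\delta_\mu(\epsilon)$ for every $\epsilon$;*
3. *the interaction satisfies $(\kappa B/2)$-zero-concentrated DP (zCDP).*

**Theorem 1.2.** *For every $B_0>0$ there is a $c>0$ with the following property. For all $0<B\le B_0$ and $\epsilon\ge0$, some analyst who uses only the binary relaxation of [1] and keeps $\sum_j\epsilon_j^2\le B$ has*

$$\delta(\epsilon)\ge c\cdot\delta_\mu(\epsilon),\qquad \mu=\sqrt{\kappa B}.$$

If $\mu'<\mu$, then $\delta_{\mu'}(\epsilon)/\delta_\mu(\epsilon)\to0$ as $\epsilon\to\infty$. Hence $\kappa$ cannot be lowered in item 2, even if $e$ is replaced by another constant. It cannot be lowered in item 3 either, because $\rho$-zCDP implies $\delta(\epsilon)\le e^{-(\epsilon-\rho)^2/(4\rho)}$ for $\epsilon\ge\rho$ [10]. For fixed $B$ and $\delta\to0$, the best guarantee valid for all analysts is

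$$\epsilon=\sqrt{2\kappa B\ln(1/\delta)}+O_B(1).$$

Adaptive relaxation therefore preserves square-root composition and raises its leading term by about 31%.

Theorem 1.1 holds in both the local and the central model, and it extends to interactions that include Gaussian queries. We also show that, on any two inputs, the binary relaxation of [1] can simulate every gradual release mechanism with countably many outputs.

### 1.2 Existing Work

Gradual release has been developed for Laplace noise [2], [3], Gaussian noise [4], other additive noise [5] and randomized response [1]. Multi-level versions of further mechanisms appear in [6]. Precursors outside DP include Cleve's controlled disclosure of a bit [7] and the multi-level perturbation of [8]. These works concern the release of one query.

Privacy filters [12]–[14] allow the parameters of successive queries to be chosen adaptively. A filter for Gaussian DP [15] is given in [16], [17], and [18] characterizes when natural filters are free. In these results, each step is charged for its guarantee conditioned on the past. Concurrent composition [19], [20] permits interleaved interactive mechanisms, but each mechanism's budget is paid when it is launched.

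The closest work is by Rogers, Samorodnitsky, Wu and Ramdas [21]. For general ex-post private mechanisms, they add up the realized privacy parameters. For Brownian noise reduction, they obtain a zCDP filter from the special structure of Brownian motion. Ex-post Rényi DP [22], [23] gives another account of the Brownian case. To our knowledge, no tight bound in terms of $\sum_j\epsilon_j^2$ has been published for general pure-DP gradual release.

Several of our tools are classical. We use Brownian motion killed at a square-root boundary, a subject that goes back to Breiman [24]. Equations of the form (1) govern the tails of self-normalized sums of heavy-tailed variables [25], [26]. The step from item 1 to item 2 is the log-concavity argument used by Pinelis [27] and Bentkus [28]. The main new ingredient is the auxiliary distribution of Section 3.1.

## 2. Background

### 2.1 Differential Privacy

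Fix an ordered pair of inputs $x,x'$. In the local model these are any two values of one user, and in the central model they are neighboring datasets. Let $P$ and $Q$ be the laws of the transcript on $x$ and $x'$. The privacy loss is $L=\ln(dP/dQ)$. Expectations over transcripts are taken under $P$.

The privacy profile is

$$\delta(\epsilon)=E\left(1-e^{\epsilon-L}\right)_+ .$$

An interaction is $(\epsilon,\delta)$-DP if and only if $\delta(\epsilon)\le\delta$ for every pair. It is $\rho$-zCDP [10] if $Ee^{\lambda L}\le e^{\rho\lambda(\lambda+1)}$ for every pair and every $\lambda>0$.

Let $G_r$ denote a normal variable with mean $r/2$ and variance $r$. The Gaussian mechanism with parameter $\mu$ has privacy loss $G_{\mu^2}$. A query satisfies $\sigma$-Gaussian DP ($\sigma$-GDP) if its two output laws arise from $N(0,1)$ and $N(\sigma,1)$ by a common post-processing [15].

### 2.2 Gradually Released Privacy Budget

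A *session* is a run of an interactive mechanism with its own private state and randomness. Given the session's history and a new request, the next output has one conditional law on $x$ and another on $x'$. The *loss of the session* is the sum of the conditional log-likelihood ratios of its outputs.

**Definition 2.1.** An interactive mechanism is a *gradual release mechanism* if:

1. each request fixes a budget $t>0$ before the output is drawn, and the budgets never decrease;
2. for every pair of inputs, the two conditional laws are mutually absolutely continuous, and the loss of the session after the output lies in $[-t,t]$.

This is the budget requirement of [1, Definition 2.2], imposed after every release. It is satisfied by binary and polychotomous relaxation [1], by Laplace noise reduction [2], and by every interactive pure-DP mechanism with a fixed budget.

In each round, the analyst opens a session or sends a request to an open one. All choices may depend on the entire transcript. The number of rounds is bounded, but the bound plays no role in our results.

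The analyst's choices contribute the same factors to $P$ and $Q$. Hence $L=\sum_jL_j$, where $L_j$ is the loss of session $j$. When an output changes $L_j$ to $L_j'$, we have

$$E\left[e^{-L_j'}\mid\text{past and request}\right]=e^{-L_j}, \tag{2}$$

because a conditional likelihood ratio has mean one.

### 2.3 Relaxation of Randomized Response

The binary relaxation of [1] starts at a budget $t_0$ and reports the wrong value with probability $1/(1+e^{t_0})$. We use three facts from [1, Sections 3.1 and 3.3].

- The output at budget $t$ is distributed as a $t$-LDP randomized response. It is drawn using only the input and the previous output.
- The loss of the session is $t$ if the latest output is $x$, and $-t$ otherwise.
- When the budget rises from $s$ to $t$, a wrong output stays wrong with probability

$$\frac{e^{s+t}-1}{e^{2t}-1}. \tag{3}$$

## 3. Composition of Gradually Released Budgets

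We first compare one session with a Gaussian mechanism, then combine many sessions, and finally construct a matching analyst.

### 3.1 A Single Session

During a very small relaxation, the loss can jump from $-t$ to about $t$. A Gaussian increment of small variance cannot pay for such a jump. We therefore replace the loss by a more dispersed random variable, which accounts for future jumps in advance.

Call $F:\mathbb R\to[0,\infty)$ *admissible* if:

- $F$ is twice continuously differentiable;
- $F,F',F''$ grow at most exponentially;
- $F''+F'$ is nonnegative and nondecreasing.

An admissible $F(\ell)$ is convex as a function of $e^{-\ell}$, since its second derivative in that variable is $e^{2\ell}(F''+F')$. If $\xi$ has Gaussian tails, then $\ell\mapsto EF(\ell+\xi)$ is also admissible.

For admissible $F$ and $\kappa t^2\le r$, put

$$u(t,\ell)=E\,F\left(\ell+G_{r-\kappa t^2}\right). \tag{4}$$

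With subscripts denoting partial derivatives, $u$ solves

$$u_t+\kappa t\,(u_{\ell\ell}+u_\ell)=0. \tag{5}$$

Our auxiliary variable is built from a function $n(t,\ell)$. It can be viewed as the unnormalized density of a Gaussian privacy loss of variance $\kappa t^2$ that has always stayed below the moving level $t$. Integrals against $n$ are taken over $\ell<t$, and we write

$$S(t)=\int n\,d\ell,\qquad N(t)=\int(e^{-\ell}-e^{-t})\,n\,d\ell,\qquad D(t)=\int(t-\ell)\,n\,d\ell .$$

**Lemma 3.1.** *There is a positive function $n(t,\ell)$, defined for $t>0$ and $\ell<t$, with the following properties.*

*(a) Under the probability density $n(t,\cdot)/S(t)$, the ratio $\ell/t$ has Gaussian tails, uniformly for $t$ in a bounded range.*

*(b) Let $u$ solve (5), with $u,u_\ell,u_{\ell\ell}$ growing at most exponentially in $\ell$, locally uniformly in $t$. Put $f(t)=u(t,t)$ and $K(t)=\int(f(t)-u(t,\ell))\,n\,d\ell$. Then $K'=f'S$. In particular, $N'=e^{-t}S$.*

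*(c) $N(t)\ge(e^t-e^{-t})\,S(t)$.*

*(d) $D(t)\ge(1-\kappa t)\,e^tN(t)$.*

The proof is in Appendix B.

For a session with budget $t$ and loss $L\in[-t,t]$, set

$$\theta=\frac{e^{-L}-e^{-t}}{N(t)}.$$

Let $\nu_{t,L}$ have density $\theta\,n(t,\ell)$ on $\ell<t$ and an atom of mass $1-\theta S(t)$ at $t$. By (c), this is a probability distribution. For an unopened session, let $\nu_{0,0}$ be the point mass at $0$. The construction gives two properties directly.

**Property 3.1.** *For fixed $t$, the distribution $\nu_{t,L}$ is an affine function of $e^{-L}$.*

**Property 3.2.** *We have $\int e^{-\ell}\,d\nu_{t,L}=e^{-L}$. By Jensen's inequality, $F(L)\le\int F\,d\nu_{t,L}$ for every admissible $F$.*

The next lemma shows that the Gaussian variance removed in (4) pays for raising the budget.

**Lemma 3.2.** *Fix $L$, and let $u$ be given by (4). Then*

$$W(t)=\int u(t,\ell)\,d\nu_{t,L}(\ell)$$

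*is nonincreasing on $|L|\le t\le\sqrt{r/\kappa}$.*

*Proof.* The function $W$ is continuous. When $L=0$, continuity at $t=0$ follows from (a). In the notation of (b), $W=f-\theta K$. From $N'=e^{-t}S$ we get $\theta'=e^{-t}(1-\theta S)/N$. Therefore

$$W'=(1-\theta S)\left(f'-\frac{K}{e^tN}\right).$$

The first factor is nonnegative, so it suffices to show $K\ge e^tNf'$.

Fix $t$, and write $w(\ell)=(u_{\ell\ell}+u_\ell)(t,\ell)$ and $p=u_\ell(t,t)$. Equation (5) gives $f'=p-\kappa t\,w(t)$. Solving $u_{\ell\ell}+u_\ell=w$ downward from $t$ gives, for $\ell\le t$,

$$f(t)-u(t,\ell)=p\,(e^{t-\ell}-1)-\int_\ell^t(e^{k-\ell}-1)\,w(k)\,dk .$$

Since $w$ is nondecreasing, the last integral is at most $w(t)\left(e^{t-\ell}-1-(t-\ell)\right)$. Integrating against $n$, and then using (d) and $w(t)\ge0$, we obtain

$$K\ \ge\ p\,e^tN-w(t)\,(e^tN-D)\ \ge\ e^tN\,\bigl(p-\kappa t\,w(t)\bigr)=e^tNf'. \qquad\square$$

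### 3.2 Many Sessions with Continual Release

We now also allow ordinary queries with fresh randomness. Query $i$ must be $\sigma_i$-GDP given the past, with $\sigma_i$ chosen before it is answered. Algorithm 1 keeps the account.

> **Algorithm 1: Privacy Filter for Gradual Release**
>
> **Input:** a target parameter $\mu>0$.
>
> 1. Set $r=\mu^2$.
> 2. Wait for a request. Raising a session's budget from $t$ to $t'$ costs $\kappa(t'^2-t^2)$, where $t=0$ for a new session. A $\sigma$-GDP query costs $\sigma^2$.
> 3. If the cost is at most $r$, answer the request and subtract the cost from $r$. Otherwise refuse it.
> 4. Return to Step 2.

A refusal is determined by the requests, so it adds no privacy loss.

**Theorem 3.1.** *For every analyst and every admissible $F$, the privacy loss of Algorithm 1 satisfies*

$$E\,F(L)\le E\,F(G_{\mu^2}). \tag{6}$$

*Consequently, items 1 and 2 of Theorem 1.1 hold for Algorithm 1, and it is $(\mu^2/2)$-zCDP.*

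*Proof.* At any point in the interaction, let $L_0$ be the total loss of the GDP queries. Define

$$M=\widetilde E\,F\Big(L_0+\sum_j\xi_j+G_r\Big).$$

Here the transcript is held fixed, and $\widetilde E$ averages over independent variables $\xi_j\sim\nu_{\epsilon_j,L_j}$ and $G_r$. Initially $M=EF(G_{\mu^2})$. Property 3.2, the identity $Ee^{-G_r}=1$ and Jensen's inequality give $M\ge F(L)$ at all times. It remains to show that $M$ is a supermartingale.

Suppose session $j$ is raised from $t$ to $t'\ge t$. Define $u$ by (4), with $r+\kappa t^2$ in place of $r$ and with the admissible function

$$\ell\mapsto\widetilde E\,F\Big(\ell+L_0+\sum_{i\ne j}\xi_i\Big)$$

in place of $F$. Before the request, $M=\int u(t,\cdot)\,d\nu_{t,L_j}$. After the output, $M=\int u(t',\cdot)\,d\nu_{t',L_j'}$. By (2) and Property 3.1, the conditional expectation of the new value is $\int u(t',\cdot)\,d\nu_{t',L_j}$. By Lemma 3.2, this is at most the old value.

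Suppose instead that a $\sigma$-GDP query adds a loss $Y$. The new value of $M$ is $H(Y)$ for an admissible $H$, and the old value is $EH(G_{\sigma^2})$. Post-processing replaces a likelihood ratio by its conditional expectation, and $H$ is convex in $e^{-\ell}$. Hence $EH(Y)\le EH(G_{\sigma^2})$. This proves (6).

Taking $F(\ell)=e^{\lambda\ell}$ gives the zCDP bound.

For item 1, take

$$F_a(\ell)=\int_a^\infty(1-e^{\epsilon-\ell})_+\,d\epsilon .$$

This function is continuously differentiable and satisfies $F_a''+F_a'=\mathbf 1\{\ell>a\}$ for $\ell\ne a$. Its average over a short interval of values of $a$ is admissible. Apply (6) to that average and shrink the interval.

For item 2, note that $\delta_\mu(\epsilon)=\Pr(G_{\mu^2}-Z>\epsilon)$, where $Z$ is an independent standard exponential variable. The variable $G_{\mu^2}-Z$ has a positive log-concave density, so $\delta_\mu$ is log-concave. Let $b=-(\ln\delta_\mu)'(\epsilon)>0$. Then $\delta_\mu(y)\le\delta_\mu(\epsilon)e^{-b(y-\epsilon)}$ for all $y$. Since $\delta$ is nonincreasing, item 1 gives

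$$\frac{\delta(\epsilon)}b\le\int_{\epsilon-1/b}^\infty\delta(y)\,dy\le\int_{\epsilon-1/b}^\infty\delta_\mu(y)\,dy\le\frac{e\,\delta_\mu(\epsilon)}b. \qquad\square$$

Theorem 1.1 is the case with no GDP queries and $\mu^2=\kappa B$.

### 3.3 Tightness for Binary Randomized Response

Consider an analyst who seeks evidence for $x$. The analyst opens a binary randomized response at a tiny budget and relaxes it in small steps until it outputs $x$. The analyst then leaves that session and opens another. A session that ends at budget $s$ adds $s$ to the loss and $s^2$ to the sum of squares.

In the limit, the final budgets form a Poisson process. Define a measure on $(0,\infty)$ by

$$\Lambda(ds)=e^{s/2}(\sinh s)^{-3/2}\,ds,\qquad\text{so that}\qquad \Lambda(s,\infty)=2^{3/2}(e^{2s}-1)^{-1/2}. \tag{7}$$

Take Poisson points $(h_i,s_i)$ on $(0,\infty)^2$ with intensity $dh\,\Lambda(ds)$, and put

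$$X_h=\sum_{h_i\le h}s_i,\qquad V_h=\sum_{h_i\le h}s_i^2 .$$

**Lemma 3.3.** *Let $y,B,h>0$. Among analysts who use only binary relaxation and keep $\sum_j\epsilon_j^2\le B$, the supremum of $P(L>y)$ is at least*

$$\Pr\left(X_{kh}>y\text{ and }V_{kh}<B\text{ for some integer }k\ge1\right).$$

The proof is in Appendix C.

We also use Stone's local limit theorem [29]. Consider a random walk in $\mathbb R^2$ whose steps have finite second moments and a characteristic function of modulus less than one away from the origin. Let $p_k$ be the normal density with the mean and covariance of its $k$-th position. Then, for each fixed square $J$, the probability that this position lies in $a+J$ is $|J|\,p_k(a)+o(1/k)$, uniformly in $a$.

*Proof of Theorem 1.2.* Write $\epsilon=z\mu$ and $m=z/\mu$. First suppose $z\ge z_0$, where $z_0$ is large and depends only on $B_0$. In particular, $m\ge1$. The positive constants $c_1,c_2,\ldots$ below depend at most on $B_0$.

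*Change of measure.* Define

$$\Lambda'(ds)=e^{ms-\kappa m^2s^2/2}\,s^{-3/2}\,ds .$$

By (1), $\Lambda'(\eta,\infty)=2\eta^{-1/2}+o(1)$ as $\eta\to0$. By (7), $\Lambda$ has the same expansion. Their densities differ by $O(s^{-1/2})$ near zero, so $\Lambda-\Lambda'$ is a finite signed measure of total mass zero.

Let $\Pr'$ be the law of the Poisson process with $\Lambda'$ in place of $\Lambda$. Up to time $h$, the density of $\Pr$ with respect to $\Pr'$ is $\prod_{h_i\le h}(d\Lambda/d\Lambda')(s_i)$. The usual exponential factor equals one because $\Lambda-\Lambda'$ has total mass zero. Since $\sinh s\le se^{s^2/6}$, this density is at least

$$\exp\left(-\Big(m-\frac12\Big)X_h+\Big(\frac{\kappa m^2}2-\frac14\Big)V_h\right). \tag{8}$$

*A fixed random walk.* Take $h=m^{-1/2}$ and $Z_k=(mX_{kh},\,m^2V_{kh})$. Under $\Pr'$, each step of $Z_k$ has the law of $(\sum v_i,\sum v_i^2)$, where the $v_i$ are Poisson points with intensity

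$$\Lambda_0(dv)=e^{v-\kappa v^2/2}\,v^{-3/2}\,dv .$$

This law does not depend on $B$ or $\epsilon$, and it has finite second moments. The modulus of its characteristic function is

$$\exp\Big(-\int\big(1-\cos(\omega_1v+\omega_2v^2)\big)\,\Lambda_0(dv)\Big),$$

which is less than one for $\omega\ne0$. Integrating (1) by parts gives $\int(v-\kappa v^2)\,\Lambda_0(dv)=0$. Thus the mean step is $(b,b/\kappa)$ for an absolute constant $b>0$.

Consider the unit square

$$J=(z^2+1,\ z^2+2)\times(z^2/\kappa-1,\ z^2/\kappa).$$

For each integer $k$ within $z$ of $z^2/b$, this square lies within $O(\sqrt k)$ of the mean of $Z_k$. Stone's theorem gives $\Pr'(Z_k\in J)\ge c_1/z^2$ for all these $k$.

Let $A_k$ be the event that $Z_k\in J$ and the next step increases the second coordinate by more than one. The events $A_k$ are disjoint, because that coordinate never decreases. The condition on the next step is independent of $Z_k$ and has a fixed positive probability. Summing over $k$ gives

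$${\Pr}'(Z_k\in J\text{ for some }k)\ge c_2/z .$$

*Returning to the privacy loss.* We have $m\epsilon=z^2$ and $m^2B=z^2/\kappa$. So $Z_k\in J$ implies $X_{kh}>\epsilon+1/m$ and $V_{kh}<B$. It also implies that (8), taken at time $kh$, is at least

$$\exp\left(-\frac{z^2}2+\frac\epsilon2-2-\frac\kappa2-\frac{B_0}4\right).$$

Change measure at the first visit to $J$ and apply Lemma 3.3. Some analyst then has

$$P(L>\epsilon+1/m)\ge c_3\,z^{-1}e^{-z^2/2+\epsilon/2}.$$

Since $1-e^{-1/m}\ge1/(2m)$, this analyst satisfies

$$\delta(\epsilon)\ge c_4\,\frac\mu{z^2}\,e^{-z^2/2+\epsilon/2}. \tag{9}$$

For $y\ge0$, the density of $G_{\mu^2}$ at $\epsilon+y$ is at most $\mu^{-1}e^{-z^2/2+\epsilon/2}e^{-(m-1/2)y}$. Multiplying by $1-e^{-y}\le y$ and integrating gives

$$\delta_\mu(\epsilon)\le\frac{4\mu}{z^2}\,e^{-z^2/2+\epsilon/2}.$$

Together with (9), this proves the theorem for $z\ge z_0$.

For $0\le z<z_0$, use the analyst constructed for $z_0$. By (9), $\delta(\epsilon)\ge\delta(z_0\mu)\ge c_5\mu$, whereas $\delta_\mu(\epsilon)\le\delta_\mu(0)\le\mu$. $\square$

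## 4. Discussion

### 4.1 Charging Relaxations vs Charging Sessions

Conditioned on the previous output, a relaxation of binary randomized response from $s$ to $t>s$ has DP parameter $s+t$ [1, Section 4.1]. A filter that squares and adds these parameters charges at least $4k\epsilon^2$ for $k$ relaxations between $\epsilon$ and $2\epsilon$. Algorithm 1 charges $3\kappa\epsilon^2$ for every $k$.

The value of $\kappa$ has an informal explanation. At small budgets, a randomized response stays wrong up to budget $t$ with probability proportional to $t^{-1/2}$. A Brownian motion with variance $\kappa t^2$ stays below the level $t$ with a probability that also decays as a power of $t$. Equation (1) makes the two powers equal.

### 4.2 Randomized Response as the Worst Case

For a fixed budget, every pure-DP mechanism on two inputs is a post-processing of randomized response [11], even if it is interactive [19]. The relaxation of [1] plays the same role for growing budgets.

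**Proposition 4.1.** *Fix a gradual release mechanism with countably many outputs and a pair of inputs. There is a simulator that reproduces its interaction exactly on both inputs. The simulator sees only the requests and the outputs, so far, of one binary relaxation run with the same budgets.*

The proof is in Appendix D. Applying it to each session shows that, among such mechanisms, binary relaxation is the worst case under any rule for the budgets.

### 4.3 Limits of the Result

The analyst in Theorem 1.2 uses many sessions, tiny initial budgets and many relaxations. A system that restricts these choices may admit a better guarantee.

The assumption of pure DP cannot simply be dropped. Suppose a session first publishes a coin that lands heads with probability $\eta$. If its $\delta$-budget is later raised from $0$ to $\eta$, it reveals the input when the coin showed heads. Each session respects its own budget. Yet an analyst can open sessions until one shows heads, raise only that one, and learn the input.

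We do not know whether the factor $e$ in Theorem 1.1 can be replaced by $1$, which would give exact $\sqrt{\kappa B}$-GDP.

## 5. Application

### 5.1 Telemetry and Data Markets

Pan [1] proposes relaxation for RAPPOR [30] and for selling data, with the collector deciding when the accuracy is sufficient. A user who reports many attributes can run Algorithm 1 locally, with one session per attribute. The attributes may be arbitrary functions of the same record, and the server's requests may depend on the reports of all users.

For example, take $B=0.16$. This allows 400 sessions to reach budget $0.02$, one session to reach $0.4$, or any other adaptively chosen allocation within the same sum of squares. Here $\mu\approx0.523$ and $\delta_\mu(2.5)\approx3.0\times10^{-7}$. Theorem 1.1 therefore gives $(2.5,10^{-6})$-DP. Adding the budgets gives $\epsilon=8$ for the first allocation.

### 5.2 Accuracy-first Analysis

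Brownian noise reduction is equivalent to a sequence of independent Gaussian queries [23]. Algorithm 1 can thus charge Brownian noise reduction, Laplace noise reduction and relaxed randomized response to a single account.

There is also a guarantee when no total budget is fixed in advance.

**Corollary 5.1.** *Consider any interaction with gradual release mechanisms, and put $V=\sum_j\epsilon_j^2$. For each fixed $\lambda>0$,*

$$E\exp\left(\lambda L-\tfrac\kappa2\lambda(\lambda+1)V\right)\le1 .$$

*Moreover, with probability at least $1-\beta$, the inequality $L\le\frac\kappa2(\lambda+1)V+\frac1\lambda\ln\frac1\beta$ holds in every round.*

*Proof.* For $F(\ell)=e^{\lambda\ell}$, the function (4) is a constant multiple of $u(t,\ell)=e^{\lambda\ell-\kappa\lambda(\lambda+1)t^2/2}$. By (2), Property 3.1 and Lemma 3.2, the product $\prod_j\int u(\epsilon_j,\cdot)\,d\nu_{\epsilon_j,L_j}$ is a nonnegative supermartingale that starts at one. By Property 3.2, it dominates the displayed exponential. Take expectations for the first claim and apply Ville's inequality for the second. $\square$

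In the terminology of [22], [23], a gradual release mechanism stopped adaptively at budget $\epsilon$ is ex-post Rényi DP of every order $\alpha>1$, with parameter $\kappa\alpha\epsilon^2/2$.

## Appendix A. The Constant $\kappa$

The left side of (1) is continuous and strictly decreasing in $\kappa$. Put $\zeta=\sqrt{2/\kappa}$. Expanding $e^v$ shows that the left side equals

$$\frac1{2\sqrt\zeta}\sum_{k\ge0}a_k\zeta^k,\qquad a_k=\frac{\Gamma((2k-1)/4)}{k!}.$$

Here $a_0=-4.9016\ldots$, $a_1=3.6256\ldots$ and $a_2=0.6127\ldots$. For $k\ge1$, we have $a_k>0$ and

$$\frac{a_{k+2}}{a_k}=\frac{2k-1}{4(k+1)(k+2)}\le\frac1{16}.$$

At $\zeta=1$, the sum is at most $a_0+\frac{16}{15}(a_1+a_2)<0$. At $\zeta=\sqrt2$, it is at least $a_0+\sqrt2\,a_1>0$. Thus (1) has a unique root, and

$$1<\kappa<2. \tag{10}$$

The proofs use only (1) and (10). Solving the series numerically gives $\zeta\approx1.08180$ and $\kappa\approx1.70896$.

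## Appendix B. Proof of Lemma 3.1

**Construction and part (a).** Let

$$R(y)=\int_0^\infty\left(1-e^{yv-\kappa v^2/2}\right)v^{-3/2}\,dv .$$

We have $R'<0$, and $R(1)=0$ by (1). Hence $R>0$ on $(-\infty,1)$. On this interval $R'$ and $R''$ are bounded, so $R$ grows at most linearly.

Integration by parts gives $R=2yR'-2\kappa R''$. It follows that $q(y)=Ce^{-y^2/(2\kappa)}R(y)$ satisfies

$$\kappa q''+yq'+\tfrac32q=0,\qquad q(1)=0 .$$

Choose $C>0$ so that $\kappa q'(1)=-1$, and define

$$n(t,\ell)=e^{\ell/2-\kappa t^2/8}\;t^{-3/2}\,q(\ell/t).$$

Part (a) follows from the Gaussian factor in $q$. Differentiation gives

$$n_t=\kappa t\,(n_{\ell\ell}-n_\ell),\qquad n(t,t)=0,\qquad -\kappa t\,n_\ell(t,t)=\varphi(t),$$

where $\varphi(t)=t^{-3/2}e^{t/2-\kappa t^2/8}$.

**Part (b).** If $u$ solves (5), then

$$\frac d{dt}\int u\,n\,d\ell=\kappa t\,\big[u\,n_\ell-u_\ell\,n-u\,n\big]_{\ell=t}=-f(t)\,\varphi(t).$$

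The Gaussian decay of $n$ and its derivatives justifies the differentiation and removes the terms at $-\infty$. Taking $u=1$ gives $S'=-\varphi$. Since $K=fS-\int u\,n\,d\ell$, we obtain $K'=f'S$.

Apply this identity to the solutions $u=-e^{-\ell}$ and $u=\ell-\kappa t^2/2$. They give $K=N$ and $K=D$, respectively. The substitution $\ell=ty$ shows that $N$ and $D$ are $O(\sqrt t)$ as $t\to0$. Therefore

$$N(t)=\int_0^te^{-s}S(s)\,ds,\qquad D(t)=\int_0^t(1-\kappa s)\,S(s)\,ds. \tag{11}$$

**Part (d).** The function $e^s(1-\kappa s)$ decreases on $s\ge0$, because $\kappa>1$. So $1-\kappa s\ge e^t(1-\kappa t)e^{-s}$ for $s\le t$, and (11) gives (d).

**Part (c).** Let $I(t)=\int_0^t(1-e^{-s})\varphi(s)\,ds$. Integrating (11) by parts gives $N=(1-e^{-t})S+I$. Hence (c) is equivalent to

$$\Theta(t):=\frac{I(t)}{e^t-1}-S(t)\ge0 .$$

We first show that $\Theta$ vanishes at both ends. The formula for $n$ gives $S(\infty)=0$, and $I$ is bounded, so $\Theta(\infty)=0$. Next, $S(t)=\int_t^\infty\varphi$. By (1) with $v=s/2$,

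$$S(t)=2t^{-1/2}-\int_0^t\left(e^{s/2-\kappa s^2/8}-1\right)s^{-3/2}\,ds=2t^{-1/2}+O(\sqrt t)$$

as $t\to0$. Also $I(t)=2\sqrt t\,(1+O(t))$. Thus $\Theta(0+)=0$.

Now differentiate:

$$e^{-t}(e^t-1)^2\,\Theta'(t)=2\sinh t\cdot I'(t)-I(t)=:\Omega(t).$$

We have $\Omega(0+)=0$. Using $I'(t)=2\sinh(t/2)\,t^{-3/2}e^{-\kappa t^2/8}$, a second differentiation gives

$$\Omega'(t)=I'(t)\;t\sinh t\left[\,3\,\frac{\coth t-1/t}{t}-\frac\kappa2\,\right].$$

The function

$$\frac{\coth t-1/t}{t}=\sum_{k\ge1}\frac2{t^2+\pi^2k^2}$$

decreases from $1/3$ to $0$. Since $\kappa<2$, the derivative $\Omega'$ is first positive and then negative. So $\Omega$ starts positive and changes sign at most once, and the same holds for $\Theta'$. As $\Theta$ vanishes at both ends, it is nonnegative. $\square$

## Appendix C. Proof of Lemma 3.3

Choose a finite grid $0<t_0<\dots<t_d$. Run one session along the grid, and stop at the first output equal to $x$ or at $t_d$. Let $\tau$ be its final budget. Call the session *successful* if its last output is $x$, in which case its loss is $\tau$.

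On compact subsets of $(0,\infty)$, equations (3) and (7) give

$$\ln\frac{e^{s+t}-1}{e^{2t}-1}=\ln\frac{\Lambda(t,\infty)}{\Lambda(s,\infty)}+O\big((t-s)^2\big).$$

Fix $t_0$. By taking $t_d$ large and then refining the grid, we can make the failure probability arbitrarily small. We can also make $P(\tau>s)$ arbitrarily close to $\gamma\,\Lambda(s,\infty)$, uniformly in $s\ge t_0$, where

$$\gamma=\frac1{(1+e^{t_0})\,\Lambda(t_0,\infty)}\sim\frac{\sqrt{t_0}}4\qquad(t_0\to0).$$

Now let $t_0\to0$, choosing the grids so that both errors are $o(\gamma)$. For $a,b\ge0$, put $g(s)=1-e^{-as-bs^2}$. Since $g(t_0)=o(\gamma)$,

$$E\,g(\tau)=g(t_0)+\int_{t_0}^\infty g'(s)\,P(\tau>s)\,ds=\gamma\int g\,d\Lambda+o(\gamma).$$

Consider a block of $\lfloor h/\gamma\rfloor$ independent sessions. The Laplace transform of $(\sum\tau_i,\sum\tau_i^2)$ converges to $\exp(-h\int g\,d\Lambda)$, which is that of $(X_h,V_h)$. The probability that every session in the block succeeds tends to one. By independence, the partial sums over any fixed number of blocks converge jointly to the corresponding points $(X_{kh},V_{kh})$.

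The analyst runs such sessions in turn. The analyst halts when a completed session leaves the total loss above $y$, or when the next request would violate $\sum_j\epsilon_j^2\le B$. The number of rounds is bounded, since each session uses at least $t_0^2$ of this budget.

Suppose some initial segment of the sessions is successful and has $\sum\tau_i>y$ and $\sum\tau_i^2<B$. Then the analyst halts with $L>y$. These two inequalities define an open set, so weak convergence proves the claimed bound with $k$ restricted to any finite range. Letting that range grow completes the proof. $\square$

## Appendix D. Proof of Proposition 4.1

Let $b\in\{x,x'\}$ be the input, and let $R_t(o\mid b)$ be the law of binary randomized response at budget $t$. For a history $H$ of the mechanism, let $\Pr(H\mid b)$ be the probability of its outputs given its requests.

The matrix $R_t$ is invertible, so there are unique weights $w_t(H,o)$ with

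$$\Pr(H\mid b)=\sum_oR_t(o\mid b)\,w_t(H,o)\qquad\text{for both }b .$$

These weights are nonnegative whenever the loss of $H$ lies in $[-t,t]$. They equal one for the empty history.

Let $o$ be the current output of the binary relaxation. The simulator maintains the identity

$$\Pr(H,o\mid b)=R_t(o\mid b)\,w_t(H,o). \tag{12}$$

It holds for the empty history once the first randomized response has been drawn.

Suppose the budget rises to $t'$ and the relaxation returns $o'$. The loss of the pair $(o,o')$ equals that of $o'$ alone. Hence $\Pr(o,o'\mid b)=R_{t'}(o'\mid b)\,T(o\mid o')$ for a kernel $T$ that does not depend on $b$. Since $o'$ is drawn using only $o$ and $b$,

$$\Pr(H,o'\mid b)=R_{t'}(o'\mid b)\sum_oT(o\mid o')\,w_t(H,o).$$

By uniqueness of the weights, the last sum equals $w_{t'}(H,o')$. So (12) holds at the new budget.

Write $Hy$ for the history extended by the new request and an output $y$. Linearity gives $w_{t'}(H,o')=\sum_yw_{t'}(Hy,o')$, and every term is nonnegative by Definition 2.1. The simulator outputs $y$ with probability

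$$\frac{w_{t'}(Hy,o')}{w_{t'}(H,o')}.$$

This rule does not use $b$, and it preserves (12). Summing (12) over $o$ shows that the simulated history has the correct law on both inputs. $\square$
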